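# Quadratic convergence for smooth monotone equations under a Hölderian error bound of any order, with a dimension-free number of Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $F(x)=0$, where $F$ is monotone and infinitely differentiable on $\mathbb R^n$ and the Jacobian need not be symmetric. Near each point of the solution set $X^*$ we assume $\|F(x)\|\ge c\operatorname{dist}(x,X^*)^m$, where $m$ may be arbitrarily large. Every solvable analytic monotone system has this property. We propose a regularized Newton method with subspace corrections. For almost every choice of two auxiliary vectors, it converges Q-quadratically from any starting point to the nearest solution. Given $m$, and in exact arithmetic, every sufficiently late iteration needs $O(m^2)$ evaluations of $F$ and its Jacobian and $O(m)$ matrix decompositions, whatever the dimension, corank and multiplicity. A variant with $O(m^2\log 2m)$ evaluations needs no generic choice. Without monotonicity, a deterministic method needs $\Omega(n/\log n)$ evaluations per iteration to guarantee quadratic convergence, even for $m=2$.

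**Keywords:** monotone nonlinear equations; regularized Newton method; correction technique; Hölderian error bound; singular solutions

**AMS Subject Classification:** 65H10; 65K05; 90C30

## 1. Introduction

This paper is concerned with the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is smooth and monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The solution set $X^*$ is assumed nonempty, and $\|\cdot\|$ is the 2-norm. The Jacobian $J=F'$ is positive semidefinite, but it may be nonsymmetric and singular.

With $F_k=F(x_k)$ and $J_k=J(x_k)$, the regularized Newton method obtains its step from

$$(J_k+\lambda_kI)d_k=-F_k.\tag{2}$$

Fan and Yuan [5] chose $\lambda_k=\|F_k\|$ and added the correction $\lambda_k(J_k+\lambda_kI)^{-1}d_k$, in order to approach the Moore–Penrose step. They proved quadratic convergence under the case $m=1$ of the condition

$$\|F(x)\|\ge c\operatorname{dist}(x,X^*)^m.\tag{3}$$

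This case, the local error bound, also underlies [12,17,19]. It allows nonisolated solutions, but it excludes an equation as simple as $x^3=0$.

Superlinear rates are also known for exponents $m$ close to one [1,9]. Steps of the form (2) cannot go much further: for $x^3=0$ their length, with or without the correction, is at most $|x_k|/3$ for every $\lambda_k\ge0$.

Stronger singularities have been treated at a much higher price. Tensor methods converge superlinearly on uniformly convex functions, but they use derivative tensors whose order grows with the degeneracy, and they minimize a polynomial model at each step [4]. Deflation restores quadratic convergence at isolated zeros of polynomial and analytic systems [6,8,11]. Its general cost bounds depend on the multiplicity, which is already $3^n$ for the monotone system $x_i^3=0$, $i=1,\dots,n$. Cheaper methods exist for corank one [7] and for zeros that need only one deflation [10]. For monotone equations, Antonakopoulos and Wright [2] recently showed that Jacobians can replace second derivatives in global sublinear complexity bounds.

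We will show that monotonicity makes every singularity satisfying (3) tractable. Suppose that $F$ is $C^\infty$ and that (3) holds near each solution. Then our method converges globally and Q-quadratically for almost every choice of two auxiliary vectors, and it eventually uses at most $5m(m+3)$ evaluations of $(F,J)$ per iteration. To our knowledge, no earlier method is superlinear on this class with a number of evaluations independent of $n$. We also remove the generic choice, and prove that no deterministic method has such a guarantee for nonmonotone equations.

The method makes one correction in each of a decreasing sequence of subspaces. The difficulty is to find each subspace to second-order accuracy, although the iterate is accurate only to first order and the skew part of the Jacobian tilts the numerical null spaces. We show that monotonicity makes every error that causes such a tilt detectable by a system of $4n$ equations.

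Several ingredients are borrowed. For convex functions of finite type, the nested subspaces appear in Schulz [14]. Adding differentiated equations along generic directions is the idea of deflation [10,11]. Newton steps with a truncated Jacobian are analysed in [18]. Our safeguard is the projection step of Solodov and Svaiter [15].

Section 2 describes the singular solutions, defines the trial step and proves the local estimate. Section 3 gives the globally convergent algorithm. Section 4 applies it to analytic equations and convex optimization. Lower bounds are proved in Section 5, and Section 6 contains final remarks.

## 2. Local convergence analysis of the method with subspace corrections

**Assumption 2.1**

(a) *$F$ is monotone and $C^\infty$ on $\mathbb R^n$, and $X^*\neq\emptyset$.*

(b) *There is an integer $m\ge1$ such that every solution has a neighbourhood on which (3) holds for some $c>0$.*

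This assumption is in force throughout the section. We write $\Pi_V$ for the orthogonal projector onto $V$, $A^+$ for the Moore–Penrose inverse, and $[t^i]\phi$ for the $i$th Taylor coefficient of $\phi(t)$ at $0$. A property holds for *generic* vectors if it holds outside the zero set of a nonzero polynomial.

If $A$ is positive semidefinite and $Ae=0$, then the nonnegative quadratic form of $A+A^T$ vanishes at $e$, so $A^Te=0$. Thus

$$\ker A=\ker A^T.\tag{4}$$

Next, suppose that a smooth monotone map $G$ vanishes on a line $a+\mathbb Rd$. Then $\langle G(x),x-a-td\rangle\ge0$ for all $t$. With (4), this gives

$$\langle G(x),d\rangle=0,\qquad G'(x)^Td=G'(x)d=0\qquad\forall x.\tag{5}$$

### 2.1 Structure of a singular solution

**Lemma 2.2** *$X^*$ is a translate of a subspace $T$, and (5) holds for $G=F$ and all $d\in T$.*

*Proof* The zero set of a continuous monotone map is closed and convex. If it is not affine, it has a relative boundary point $a$. There are then a unit vector $\nu$ and a point $b\in X^*$ such that $\langle\nu,x-a\rangle\le0$ on $X^*$ and $\langle\nu,b-a\rangle<0$.

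For $d=a-b$ and $t>0$ we have $\operatorname{dist}(a+td,X^*)\ge t\langle\nu,d\rangle$. However, $F(a+td)$ vanishes for $t\in[-1,0]$, so it is $O(t^{m+1})$. This contradicts (3). Hence $X^*$ is affine, and (5) applies. ∎

In particular, $F(x^*+\cdot)$ is the same map for all $x^*\in X^*$. For the analysis we place the origin at a solution.

**Lemma 2.3** *Let $G$ be a monotone polynomial map on a Euclidean space, and put*

$$\Delta(w)=G'(w)+G'(-w)-2G'(0),\qquad N=\bigcap_w\ker\Delta(w).$$

(a) *For $e\in N$ and any $h$, the functions $\langle G'(th)e,e\rangle$ and $\langle G'(te)h,h\rangle$ are bounded in $t$.*

(b) *$\ker\Delta(w)=N$ for generic $w$.*

*Proof* Let $K(w)=G(w)-G(-w)$ and $H(w)=K(w)-K'(0)w$. Then $K$ is odd and monotone, and $H'=\Delta$. If $e\in N$, then $H$ is invariant along $e$, so $\Delta(te)=\Delta(0)=0$. Part (a) now follows from

$$0\le\langle G'(y)z,z\rangle\le\langle\Delta(y)z,z\rangle+2\langle G'(0)z,z\rangle .$$

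For (b), we first claim that a unit vector $e$ belongs to $N$ if $\langle K(te),e\rangle$ is linear in $t$. Write

$$K(y+te)=a(y,t)e+b(y,t),\qquad y\perp e,\quad b\perp e.$$

Let $\kappa\ge1$ be the least integer with $\deg_ta\le\kappa-1$ and $\deg_tb\le\kappa$.

Suppose $\kappa\ge2$, and let $D_\rho(y+te)=y+\rho te$. As $\rho\to\infty$, the monotone maps $\rho^{-\kappa}D_\rho K(D_\rho\,\cdot)$ converge to a nonzero monotone map

$$t^{\kappa-1}a_{\kappa-1}(y)e+t^\kappa b_\kappa(y).$$

This map vanishes on the hyperplane $t=0$. By (5), $b_\kappa=0$ and $a_{\kappa-1}$ is a nonzero constant. Since $a(0,t)$ is linear, $\kappa=2$.

In all cases, therefore, $\partial_ta$ is constant and $b=b_0(y)+tb_1(y)$. Since $b(\cdot,t)$ is monotone for every $t$,

$$\langle b_1(y)-b_1(y'),y-y'\rangle=0 .$$

The map $b_1$ is even because $K$ is odd. Replacing $y'$ by $-y'$ and adding gives $\langle b_1(y)-b_1(y'),y\rangle=0$. Comparison with $y'=0$ shows that $b_1$ is constant. Thus $K'(\cdot)e$ is constant, which proves the claim.

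For unit vectors $e\in N^\perp$, the claim and compactness show that $\langle K(te),e\rangle$ has a coefficient of degree at least three whose modulus is uniformly bounded away from zero. This polynomial is odd and nondecreasing, so its value at $t\ge1$ is its maximum modulus on $[-t,t]$. By equivalence of norms on polynomials of bounded degree, that value is at least $c't^3$, with $c'>0$ independent of $e$.

Hence $\langle H(w),w\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$ in $N^\perp$. By Brouwer's theorem, $\Pi_{N^\perp}H$ maps $N^\perp$ onto itself. By Sard's theorem, the polynomial $\det(\Pi_{N^\perp}\Delta(w)|_{N^\perp})$ is not identically zero. Wherever it is nonzero, $\ker\Delta(w)=N$. ∎

We now construct subspaces $\mathbb R^n=U_0\supseteq U_1\supseteq\cdots$ such that $\Pi_{U_j}F(z)=O(\|z\|^{2j+1})$ for $z\in U_j$. Suppose that $U=U_j$ is known, and put $q=2j$. The monotone map $G=\Pi_UF|_U$ has an expansion

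$$G(z)=P(z)+Q(z)+R(z)+O(\|z\|^{q+4}),\tag{6}$$

where $P,Q,R$ are homogeneous of degrees $q+1,q+2,q+3$. Define

$$U_{j+1}=V=\bigcap_{z\in U}\ker P'(z),\qquad E=U\cap V^\perp .$$

The map $P$ is monotone, being a limit of rescalings of $G$. By (4),

$$P(z)\in E,\qquad P(z+y)=P(z)\qquad(z\in U,\ y\in V).\tag{7}$$

Moreover, $\ker P'(v)=V$ for generic $v\in U$. This is trivial for $j=0$. For $j\ge1$ it is Lemma 2.3(b), with $\Delta=2P'$.

For $y\in V$ we have $0\le\langle G'(tz)y,y\rangle=t^{q+1}\langle Q'(z)y,y\rangle+O(t^{q+2})$. Since $q+1$ is odd,

$$\langle Q'(z)y,y\rangle=0\qquad(z\in U,\ y\in V).\tag{8}$$

So $\langle Q''(z)[u,y],y'\rangle$ is antisymmetric in $y,y'\in V$. For $u\in V$ it is also symmetric in $u,y$, and a trilinear form with both properties is zero. Therefore

$$\Pi_VQ(z+y)=\Pi_VQ(z)+\Pi_VQ'(z)y\qquad(z\in U,\ y\in V).\tag{9}$$

Taking $z=0$ in (7) and (9) gives $\Pi_VF(y)=O(\|y\|^{q+3})$ on $V$, so the construction continues.

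**Lemma 2.4** *Every $U_j$ contains $T$, and $U_m=T$.*

*Proof* The inclusion follows from Lemma 2.2. Suppose that $e\in U_m\cap T^\perp$ is a unit vector. Put $S=J+J^T$ and $\sigma(x)=\langle J(x)e,e\rangle\ge0$. Then $\sigma(te)=O(t^{2m})$.

Near the origin, $\|Se\|^2=O(\sigma)$ because $S$ is positive semidefinite. Also $\|\nabla\sigma\|^2=O(\sigma)$, as for any nonnegative smooth function (Glaeser's inequality). Thus the smooth functions $S(te)e$ and $\nabla\sigma(te)$ are $O(|t|^m)$. The identity familiar from Korn's inequality gives

$$F''(te)[e,e]=\frac{d}{dt}\big(S(te)e\big)-\nabla\sigma(te)=O(|t|^{m-1}).$$

Since $F(0)=0$ and $e\in U_1=\ker J(0)$, we get $F(te)=O(|t|^{m+1})$. This contradicts (3). ∎

We denote by $\ell\le m$ the least index with $U_\ell=T$.

### 2.2 The correction equations

Fix $j$ and a vector $v\in U$ such that $A=P'(v)$ has kernel $V$. Then $AA^+=A^+A=\Pi_E$. For $u\in U$ and $y\in V$, put $\Omega_uy=\Pi_VQ''(v)[u,y]$. The operator $\Omega_u$ is skew-symmetric on $V$, is linear in $u$, and vanishes for $u\in V$. Differentiating (9) gives

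$$\Pi_VQ'(v+y)u=\Pi_VQ'(v)u+\Omega_uy.\tag{10}$$

The operators $\Omega_u$ measure how an error in $V$ tilts the computed approximation of $V$. They vanish when $J$ is symmetric, but not in general. For example, let $Z$ be the plane rotation through $\pi/2$. The map

$$F(\xi,y)=(\xi+\|y\|^2,\ \xi Zy+\|y\|^2y)$$

is monotone on $\mathbb R\times\mathbb R^2$. Both the left and the right numerical null space of $J(0,y)$ differ from $U_1$ by an angle of order $\|y\|$. The next two lemmas remove this obstacle.

Define a polynomial map on $V$ by

$$\Gamma(y)=\Pi_V\big[R(z)-Q'(z)A^+Q(z)\big],\qquad z=v+y .$$

By (10), for $e\in V$,

$$\Gamma'(y)e=\Pi_V\big[R'(z)e+Q'(z)\xi_y\big]-\Omega_{A^+Q(z)}e,\qquad \xi_y=-A^+Q'(z)e.\tag{11}$$

**Lemma 2.5** *For generic $w\in V$, every $e\in V$ with $[\Gamma'(w)+\Gamma'(-w)-2\Gamma'(0)]e=0$ satisfies $\Omega_ue=0$ for all $u\in U$.*

*Proof* Let $y,e\in V$, $\xi\in E$ and $z=v+y$. By (6)–(8), the limit of $t^{-q-2}\langle G'(tz)(t\xi+e),t\xi+e\rangle$ as $t\to0$ is

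$$\langle A\xi,\xi\rangle+\langle Q'(z)e,\xi\rangle+\langle Q'(z)\xi,e\rangle+\langle R'(z)e,e\rangle\ge0 .$$

Substitute $\xi=\xi_y+su$ with $u\in E$. Using (11) and skew-symmetry, we obtain

$$\langle\Gamma'(y)e,e\rangle+s\,\alpha(y,e)+s^2\langle Au,u\rangle\ge0\qquad\forall s\in\mathbb R,$$

where $\alpha(y,e)=\langle Au,\xi_y\rangle+\langle Q'(z)u,e\rangle$. Hence $\Gamma$ is monotone, and

$$\alpha(y,e)^2\le4\langle Au,u\rangle\langle\Gamma'(y)e,e\rangle.\tag{12}$$

By (10), $\alpha(y,e)=\langle\Omega_uy,e\rangle+\psi'(y)e$, where

$$\psi(y)=\langle Q'(v)u,y\rangle-\langle Au,A^+Q(v+y)\rangle .$$

Apply Lemma 2.3 to $\Gamma$. For generic $w$, any $e$ as in the statement belongs to $N$. By Lemma 2.3(a) and (12), the polynomials $\alpha(th,e)$ and $\alpha(te,h)$ are bounded in $t$ for every $h\in V$. They are therefore constant, and differentiation at $t=0$ gives

$$\langle\Omega_uh,e\rangle=-\psi''(0)[h,e]=\langle\Omega_ue,h\rangle .$$

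Since $\Omega_u$ is skew-symmetric, $\Omega_ue=0$. This covers $u\in E$, and $\Omega_u=0$ for $u\in V$. ∎

For $x,w,u\in\mathbb R^n$, let

$$\phi_0(t)=F(x+tv+t^2u),\qquad\phi_\pm(t)=F(x+tv\pm tw),$$

and define

$$\Psi(x,w,u)=\begin{pmatrix}[t^q]\,\phi_0\\ [t^{q+1}](\phi_+-\phi_0)\\ [t^{q+1}](\phi_--\phi_0)\\ [t^{q+2}](\phi_++\phi_--2\phi_0)\end{pmatrix}.\tag{13}$$

For $j=0$, the first block is $F(x)$. Projectors act on block vectors block by block.

**Lemma 2.6** *Let $w$ have the property in Lemma 2.5, and put $\zeta^*=(0,w,u)$, where*

$$u=\tfrac12A^+\big[Q(v+w)+Q(v-w)-2Q(v)\big].\tag{14}$$

*Then $\Pi_U\Psi(\zeta^*)=0$. If $(e,\xi,\eta)\in U^3$ is a null vector of $\Pi_U\Psi'(\zeta^*)$, then $e\in V$ and $\Omega_{u'}e=0$ for all $u'\in U$.*

*Proof* Let $z_\pm=v\pm w$. All expansions below are modulo $t^{q+3}$. At $\zeta^*$,

$$\Pi_U\phi_0=t^{q+1}P(v)+t^{q+2}\big(Au+Q(v)\big),\qquad \Pi_U\phi_\pm=t^{q+1}P(v)+t^{q+2}Q(z_\pm).$$

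The bracket in (14) lies in $E$ by (9). This proves the first assertion.

The variations of these functions in the direction $(e,\xi,\eta)$ are $G'(tv+t^2u)(e+t^2\eta)$ and $G'(tz_\pm)(e\pm t\xi)$. The first block of the linearized system reads $Ae=0$, so $e\in V$. The variations then become

$$t^{q+1}Q'(v)e+t^{q+2}\big(A\eta+Q''(v)[u,e]+R'(v)e\big)$$

and

$$t^{q+1}\big(Q'(z_\pm)e\pm A\xi\big)+t^{q+2}\big(R'(z_\pm)e\pm Q'(z_\pm)\xi\big).$$

Apply $A^+$ to the second and third blocks. In the notation of (11), this gives $\xi_{\pm w}=\xi_0\pm\Pi_E\xi$. By (10), it follows that

$$\Pi_V\big[Q'(z_+)\xi_w+Q'(z_-)\xi_{-w}-2Q'(v)\xi_0\big]=2\Omega_\xi w .$$

Applying $\Pi_V$ to the fourth block gives

$$\Pi_V\big[R'(z_+)+R'(z_-)-2R'(v)\big]e+2\Omega_\xi w-2\Omega_ue=0 .$$

By (11), (14) and the preceding identity, the left-hand side equals $[\Gamma'(w)+\Gamma'(-w)-2\Gamma'(0)]e$. Lemma 2.5 completes the proof. ∎

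Call a pair $(\bar v,\bar w)\in\mathbb R^n\times\mathbb R^n$ *admissible* if, for each $j<\ell$, the vector $v=\Pi_{U_j}\bar v$ satisfies $\ker P'(v)=U_{j+1}$ and $w=\Pi_{U_{j+1}}\bar w$ has the property in Lemma 2.5. For generic $\bar v$, a generic $\bar w$ gives an admissible pair. The admissible set is semialgebraic, so by Fubini's theorem almost every pair is admissible. Admissible pairs with integer entries also exist, because a nonzero polynomial cannot vanish on $\mathbb Z^n$.

### 2.3 The trial step

We replace Taylor coefficients by differences. At level $j$, let $[t^i]_\lambda\phi$ be the coefficient of $t^i$ in the polynomial of degree at most $q+3$ that interpolates $\phi$ at $0,\lambda,\dots,(q+3)\lambda$. This functional is exact on such polynomials and has weights of size $O(\lambda^{-i})$. Hence

$$[t^i]_\lambda\phi=[t^i]\phi+O(\lambda^2),\qquad i\le q+2.\tag{15}$$

For a matrix $B$, let $B_\tau$ be obtained by setting to zero all singular values not exceeding $\tau$.

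**Algorithm 1** (trial step)

*Step 1.* The input is a point $x$ with $F(x)\ne0$, a pair $(\bar v,\bar w)$ and an integer $p\ge1$. Set $\lambda=\|F(x)\|$, $\tau=1/\ln(2+1/\lambda)$, $W=I$ and $j=0$.

*Step 2.* Set $q=2j$ and $\hat v=W\bar v$. Let $\hat\Psi$ be (13) with $\hat v$ and $[t^i]_\lambda$ in place of $v$ and $[t^i]$, and let $\hat\Psi_4$ be its last block. Define

$$B(y)=W\big([t^q]_\lambda J(y+t\hat v)\big)W.\tag{16}$$

Compute $\hat A=B(x)_\tau$, $\hat w=(W-\hat A\hat A^+)\bar w$ and $\hat u=\frac12\hat A^+\hat\Psi_4(x,\hat w,0)$.

*Step 3.* Compute $M=\big(W\hat\Psi'(x,\hat w,\hat u)W\big)_\tau$. Add to $x$ the first block of $-M^+\hat\Psi(x,\hat w,\hat u)$.

*Step 4.* Recompute $\hat A=B(x)_\tau$ at the new $x$. Set $W:=W-\hat A\hat A^+$ and $j:=j+1$. If $j<p$, go to Step 2. Otherwise return the total displacement $s$ of $x$.

The matrix $W$ is always an orthogonal projector. The blocks of $\hat\Psi'$ are linear combinations of values of $J$. Level $j$ samples $(F,J)$ at $2j+4$ points on each of five curves. So the algorithm uses at most $5p(p+3)$ evaluations and $3p$ singular value decompositions of size at most $4n\times3n$. With tabulated interpolation weights, the remaining work is $O(pn^3+p^2n^2)$ operations.

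**Theorem 2.7** *Under Assumption 2.1, the step $s$ is always orthogonal to $T$. If $(\bar v,\bar w)$ is admissible, there are $c_1,\bar\varepsilon>0$ such that*

$$\|s\|\le c_1\operatorname{dist}(x,X^*),\qquad\operatorname{dist}(x+s,X^*)\le c_1\operatorname{dist}(x,X^*)^2\tag{17}$$

*whenever $p\ge\ell$ and $0<\operatorname{dist}(x,X^*)\le\bar\varepsilon$.*

*Proof* Let $d\in T$. If $Wd=d$, Lemma 2.2 gives $B(y)^Td=0$ and $M(d,0,0)=0$. By induction, $W$ always fixes $T$ and every correction is orthogonal to $T$.

Place the origin at the solution nearest to the input point, and let $\varepsilon$ be their distance. Since $c\varepsilon^m\le\lambda=O(\varepsilon)$, we have $\tau\to0$ and $\varepsilon/\tau\to0$ as $\varepsilon\to0$. Consequently, if $Y=Y_*+O(\varepsilon)$ for a fixed matrix $Y_*$, then $Y_\tau$ has the rank of $Y_*$ for small $\varepsilon$, and

$$Y_\tau=Y_*+O(\varepsilon),\qquad Y_\tau^+=Y_*^++O(\varepsilon).\tag{18}$$

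Here we used the Lipschitz continuity of singular values, and the bound $\|Y_1^+-Y_2^+\|\le2\|Y_1^+\|\|Y_2^+\|\|Y_1-Y_2\|$ for matrices of equal rank [16].

We prove by induction that, after $j\le\ell$ levels,

$$x=O(\varepsilon),\qquad x-\Pi_{U_j}x=O(\varepsilon^2),\qquad W=\Pi_{U_j}+O(\varepsilon^2).\tag{19}$$

This is clear for $j=0$. Assume it for some $j<\ell$. We use the notation of Section 2.2 with $v=\Pi_U\bar v$ and $w=\Pi_V\bar w$, and extend operators on $U$ by zero.

Since $\hat v=v+O(\varepsilon^2)$, relations (6) and (15) give

$$B(y)=A+Q''(v)[\,\cdot\,,e]+O(\varepsilon^2)\tag{20}$$

whenever $y=e+O(\varepsilon^2)$ with $e\in U$ and $e=O(\varepsilon)$. By (18) and (14), $\hat w=w+O(\varepsilon)$ and $\hat u=u+O(\varepsilon)$. Both vectors lie in the range of $W$. Thus $\zeta=(x,\hat w,\hat u)$ satisfies

$$\zeta-\zeta^*=\theta+O(\varepsilon^2),\qquad\theta\in U^3,\quad\theta=O(\varepsilon).$$

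Put $M_*=\Pi_U\Psi'(\zeta^*)\Pi_U$. Lemma 2.6, (15) and (18) yield

$$W\hat\Psi(\zeta)=M_*\theta+O(\varepsilon^2),\qquad M^+=M_*^++O(\varepsilon).$$

Since $M^+=M^+W$,

$$\zeta-M^+\hat\Psi(\zeta)-\zeta^*=(I-M_*^+M_*)\theta+O(\varepsilon^2).$$

The leading term belongs to $U^3\cap\ker M_*$. By Lemma 2.6, the corrected point is $x=e+O(\varepsilon^2)$, where $e\in V$, $e=O(\varepsilon)$ and $\Pi_VQ''(v)[\,\cdot\,,e]=0$. This proves the first two relations of (19) for $j+1$.

At the corrected point, (20) gives $(I-\Pi_E)B(x)=O(\varepsilon^2)$. In Step 4 we have $\hat A\hat A^+=B(x)\hat A^+$ with $\hat A^+$ bounded, so

$$(I-\Pi_E)\hat A\hat A^+=O(\varepsilon^2).$$

The orthogonal projectors $\hat A\hat A^+$ and $\Pi_E$ have equal rank, so their difference has the same norm as this product. The third relation of (19) follows.

After $\ell$ levels, (19) gives (17), since $U_\ell=T$. At that stage $W$ fixes $T$ and has rank $\dim T$, so $W=\Pi_T$ exactly. At any further level $B=0$ and $M=0$, and nothing changes. ∎

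## 3. A globally convergent regularized Newton algorithm with subspace corrections

When the trial step fails a simple test, we use the direction (2) followed by the projection of [15].

**Algorithm 2**

*Step 1.* Choose $x_0$, $\delta_0>0$, a pair $(\bar v,\bar w)$ and positive integers $p_0,p_1,\dots$. Set $k=0$.

*Step 2.* If $F_k=0$, stop. Otherwise compute $s_k$ by Algorithm 1 at $x_k$, with $p=p_k$.

*Step 3.* If

$$\max\{\|s_k\|,\|F(x_k+s_k)\|\}\le\delta_k,\tag{21}$$

accept the step: set $x_{k+1}=x_k+s_k$ and $\delta_{k+1}=\delta_k/2$, and go to Step 5.

*Step 4.* Solve (2) with $\lambda_k=\|F_k\|$. Find the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ for which $y_k=x_k+\alpha_kd_k$ satisfies

$$-\langle F(y_k),d_k\rangle\ge\tfrac12\lambda_k\|d_k\|^2.\tag{22}$$

Set $\delta_{k+1}=\delta_k$ and

$$x_{k+1}=x_k-\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}F(y_k).$$

*Step 5.* Increase $k$ by one and return to Step 2.

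**Theorem 3.1** *Let Assumption 2.1 hold, and let $x^*$ be the solution nearest to $x_0$. Algorithm 2 either stops at $x^*$ or converges to it.*

*In the latter case, suppose that $(\bar v,\bar w)$ is admissible and that $p_k\ge\ell$ for all large $k$. Then all sufficiently late steps are accepted, and*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof* By (2), $-\langle F_k,d_k\rangle\ge\lambda_k\|d_k\|^2>0$. Thus $\|d_k\|\le1$ and the line search is finite. By Lemma 2.2 and Theorem 2.7, all iterates lie in $x_0+T^\perp$. The only solution in this set is $x^*$, and

$$\varepsilon_k:=\|x_k-x^*\|=\operatorname{dist}(x_k,X^*).$$

Step 4 projects $x_k$ onto the half-space $\{x:\langle F(y_k),x-y_k\rangle\le0\}$, which contains $x^*$ by monotonicity. So it gives

$$\varepsilon_{k+1}^2\le\varepsilon_k^2-\|x_{k+1}-x_k\|^2.\tag{23}$$

An accepted step gives $\varepsilon_{k+1}\le\varepsilon_k+\delta_k$. Hence $\varepsilon_k+2\delta_k$ is nonincreasing, and $\varepsilon_k$ converges.

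Let $L$ bound $\|F\|$ and $\|J\|$ on a ball containing all points within distance one of the iterates. In Step 4 we have $\|d_k\|\ge\lambda_k/(2L)$, and (22) holds for step sizes up to $\lambda_k/(2L)$. Therefore $\alpha_k\ge\lambda_k/(4L)$ and

$$\|x_{k+1}-x_k\|\ge\frac{\alpha_k\lambda_k\|d_k\|^2}{2L}\ge\frac{\|F_k\|^4}{32L^4}.$$

If only finitely many steps are accepted, this and (23) give $F_k\to0$. Otherwise (21) gives $\liminf\|F_k\|=0$. In both cases $x^*$ is an accumulation point, so $\varepsilon_k\to0$.

Under the additional hypotheses, (17) holds for large $k$. Infinitely many steps are accepted, since otherwise $\delta_k$ would be eventually constant while the left-hand side of (21) tends to zero.

At a late accepted step, $\varepsilon_k\le\delta_k+c_1\varepsilon_k^2$, so $\varepsilon_k\le2\delta_k$. Consequently

$$\varepsilon_{k+1}\le c_1\varepsilon_k^2\le4c_1\varepsilon_k\delta_{k+1}=o(\delta_{k+1}).$$

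By (17), the next step is also accepted. By induction so are all later steps, and (17) gives the rate. ∎

One may take $p_k=m$. If no bound on $m$ is known, any sequence $p_k\to\infty$ will do, however slowly it grows.

The generic choice can be removed at a logarithmic cost. Fix a list of integer pairs $(\bar v,\bar w)$ in which every such pair occurs infinitely often. Let $r$ be the least integer with $2^r>2m^2$. Modify Algorithm 2 in three ways:

- Obtain $s_k$ from $r$ consecutive applications of Algorithm 1 with $p=m$, stopping if a zero is found.
- Accept the step only if both (21) and $\|F(x_k+s_k)\|\le\|F_k\|^{2m}$ hold.
- After each rejection, move to the next pair in the list.

**Theorem 3.2** *For every $F$ satisfying Assumption 2.1 and every $x_0$, the modified algorithm stops at $x^*$ or converges to it Q-quadratically. Every sufficiently late iteration uses $O(m^2\log2m)$ evaluations of $(F,J)$, with an absolute implied constant.*

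*Proof* Convergence follows as in Theorem 3.1. At a late accepted step,

$$c\varepsilon_{k+1}^m\le\|F_{k+1}\|\le(L\varepsilon_k)^{2m},$$

so $\varepsilon_{k+1}=O(\varepsilon_k^2)$. Rejections do not increase $\varepsilon_k$. Hence $\varepsilon_k/\delta_k\to0$, whether the number of acceptances is finite or infinite.

Fix an admissible integer pair. When it is in use and $k$ is large, Theorem 2.7 gives

$$s_k=O(\varepsilon_k),\qquad\|F(x_k+s_k)\|=O(\varepsilon_k^{2^r})=o(\|F_k\|^{2m}).$$

So the step is accepted. If there were infinitely many rejections, this pair would come into use at a late iteration and never be replaced, which is a contradiction. Thus all late steps are accepted. ∎

## 4. Application to analytic equations and convex optimization

For analytic maps, no condition at the solutions is needed.

**Corollary 4.1** *Let $F$ be real analytic and monotone on $\mathbb R^n$, with $X^*\ne\emptyset$. Then Assumption 2.1 holds for some $m$, so Theorems 3.1 and 3.2 apply. If $F$ is polynomial of degree $d\ge1$, one may take $p_k=\lceil d/2\rceil$ in Theorem 3.1.*

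*Proof* An analytic map that vanishes on a segment vanishes on the whole line. So the convex set $X^*$ is affine, and by (5) $F$ is invariant along it. The Łojasiewicz inequality [3] states that an analytic map satisfies (3) near any given zero, for some $c$ and $m$. By invariance, the same constants serve at every zero.

If $F$ has degree $d$ and $2j+1>d$, then $\Pi_{U_j}F|_{U_j}=0$. The subspaces are constant from this index on, so $U_j=T$ by Lemma 2.4. ∎

The corollary includes the optimality system of every analytic convex–concave function on a Euclidean space that has a saddle point.

**Corollary 4.2** *Let $f$ be convex and $C^\infty$ on $\mathbb R^n$, with minimizer set $X^*\neq\emptyset$. Suppose that, for an integer $p\ge1$, each minimizer has a neighbourhood on which $f(x)-\min f\ge c\operatorname{dist}(x,X^*)^{2p}$ with $c>0$. Then Theorem 3.1 applies to $F=\nabla f$ with $p_k=p$.*

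*Proof* Convexity gives $\|\nabla f(x)\|\operatorname{dist}(x,X^*)\ge f(x)-\min f$. So (3) holds with $m=2p-1$. Place the origin at a minimizer. A unit vector $e\in U_p\cap T^\perp$ would satisfy

$$f(te)-\min f=\int_0^t\langle F(se),e\rangle\,ds=O(t^{2p+2}),$$

contrary to the growth condition. Hence $\ell\le p$. ∎

For example, take the test function of [5,12] and delete its quadratic part, leaving

$$f(x)=\frac1{12}\sum_{i=1}^{n-1}\alpha_i(x_i-x_{i+1})^4,\qquad\alpha_i>0 .$$

The Hessian now vanishes at every minimizer, so the local error bound fails. On $T^\perp$, the zero of $\nabla f$ has multiplicity $3^{n-1}$. With an admissible pair and $p_k=2$, Algorithm 2 still converges quadratically, and it eventually uses at most 50 evaluations per iteration for every $n$.

## 5. Lower bounds

We now show that neither monotonicity nor the error bound can be dropped. A *deterministic method* generates evaluation points $z_0,z_1,\dots$, each depending in an arbitrary way on the values of $F$ and $J$ at the earlier points. Its iterates are counted among these points. The proofs use resisting oracles in the manner of [13].

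**Theorem 5.1** *Let $n\ge2$ and $b=\lfloor n/2\rfloor$. For every deterministic method there are a constant $C$ and a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$, not required to be monotone, with a unique zero $x^*$, such that $\|F(x)\|\ge\frac14\|x-x^*\|^2$ for all $x$ and*

$$\|z_k-x^*\|\ge\exp\big(-C(2n)^{2k/b}\big)\qquad\forall k .$$

*In particular, quadratic convergence with eventually at most $N$ evaluations per iteration requires $N\ge b/(2\log_2(2n))$.*

*Proof* We construct $F=(\|\Theta\|^2,0,\dots,0)^T$ with $\|\Theta'-I\|\le\frac12$. Divide the indices into blocks of length $b$, and let $i(k)=\lfloor k/b\rfloor$. Put $\mu=4n^2$, $t_{-1}=1$ and

$$t_k=t_{k-1}\exp(-\Lambda\mu^{i(k)}).$$

Here $\Lambda$ is large, and in particular $2\sum_{j>k}t_j\le t_k/2$ for all $k\ge-1$. Fix a smooth, compactly supported function $\chi$ equal to one on the unit ball.

We define maps $\Theta_k$ with $\|\Theta_k'-I\|\le\frac12$, their zeros $a_k$, and affine functions $g_k$. Start with $\Theta_{-1}(x)=x$, $a_{-1}=0$ and $g_{-1}=1$. The query $z_k$ is answered using $\Theta_k$.

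Given $z_k$, let $Y$ be the span of the vectors $z_j-a_{k-1}$ with $j\le k$ and $\Theta_{k-1}(z_j)$ with $j<k$, where $j$ ranges over the block of $k$. Since $\dim Y\le2b-1<n$, there is a unit vector $\nu\perp Y$. The map

$$y\mapsto y-\Pi_Y\Theta_{k-1}(a_{k-1}+t_k\nu+y)$$

is a contraction on $Y$, and its fixed point $y$ satisfies $\|y\|\le(t_k+\|y\|)/2$. Set

$$a_k=a_{k-1}+t_k\nu+y,\qquad g_k(x)=\langle x-a_{k-1},\nu\rangle .$$

Then $\|a_k-a_{k-1}\|\le2t_k$, $\Theta_{k-1}(a_k)\perp Y$ and $\|\Theta_{k-1}(a_k)\|\le3t_k$. Also $g_k(a_k)=t_k$, while $g_k$ vanishes at the points queried so far in the current block. It follows that

$$\|a_k-z_j\|\ge t_j/2\qquad(j\le k).\tag{24}$$

Define

$$\pi_k(x)=\chi(x)g_{k-1}(x)\prod_{0\le j<b\,i(k)}\frac{\|x-z_j\|^2}{1+\|x-z_j\|^2},\qquad \Theta_k=\Theta_{k-1}-\frac{\pi_k}{\pi_k(a_k)}\Theta_{k-1}(a_k).$$

Then $\Theta_k(a_k)=0$, and all earlier answers are preserved. Indeed, at points of earlier blocks, $\pi_k$ and its gradient vanish. At an earlier point $z_j$ of the current block, $\pi_k$ vanishes, and the gradient of $\|\Theta\|^2$ is unchanged because $\Theta_{k-1}(a_k)\perp\Theta_{k-1}(z_j)$.

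To bound the modification, note that $\ln(1/t_j)\le2b\Lambda\mu^{i(j)}$. Hence

$$\sum_{0\le j<b\,i(k)}\ln(1/t_j)\le4b^2\Lambda\mu^{i(k)-1}\le\tfrac14\Lambda\mu^{i(k)} .$$

Together with (24) and $g_{k-1}(a_k)\ge t_{k-1}/2$, this gives

$$\pi_k(a_k)\ge\tfrac12t_{k-1}5^{-k}\exp(-\tfrac12\Lambda\mu^{i(k)}).$$

Therefore, for each $r$,

$$\|\Theta_k-\Theta_{k-1}\|_{C^r}\le C_r^{k+1}\exp(-\tfrac12\Lambda\mu^{i(k)}),$$

where $C_r$ depends only on $r$, $n$ and $\chi$. These bounds are summable. For large $\Lambda$ their sum at $r=1$ is at most $\frac12$, which closes the induction.

The limit $\Theta$ is smooth and reproduces all the answers. Its zero $x^*=\lim a_k$ satisfies $\|\Theta(x)\|\ge\frac12\|x-x^*\|$. By (24), $\|z_k-x^*\|\ge t_k/2$, which is the stated bound. Quadratic convergence with $N$ evaluations per iteration then forces $(2n)^{2N/b}\ge2$. ∎

For $m=2$, Theorems 3.2 and 5.1 give a separation. An absolute number of evaluations per iteration suffices for monotone equations, whereas general equations need $\Omega(n/\log n)$.

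The last result is a version of the classical argument for the optimality of bisection.

**Proposition 5.2** *For $n=1$ and every deterministic method, there is a monotone $C^\infty$ function with a unique zero $x^*$ such that $|z_k-x^*|\ge5^{-k}/10$ for all $k$.*

*Proof* Let $I_0=(0,1)$, and put $F=-1$ to its left and $F=1$ to its right. Suppose that $F$ is defined outside an interval $I_k$ of length $5^{-k}$, with values $\mp\exp(-k^2)$ at its ends.

Let $I_{k+1}$ be the second or the fourth fifth of $I_k$, whichever is farther from $z_k$. Its distance from $z_k$ is at least $5^{-k}/10$. On the two remaining pieces of $I_k$, join the prescribed end values by rescaled copies of a fixed increasing smooth function that is flat at both ends.

On these pieces the $r$th derivative is $O(5^{rk}\exp(-k^2))$, which tends to zero. So $F$ extends smoothly by zero to the common point $x^*$ of the intervals. ∎

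## 6. Concluding remarks

For $C^\infty$ monotone equations, the local error bound can be replaced by a Hölderian bound of any order, assumed at every solution, without losing quadratic convergence. The number of Jacobians per iteration eventually depends only on that order. For analytic monotone equations, solvability alone is enough.

The results are asymptotic. The constant $c_1$ and the size of the region of quadratic convergence depend on $F$ and on the auxiliary vectors, and we have not estimated them. The analysis also assumes exact arithmetic, and we report no numerical experiments. Differences with step $\|F(x)\|$ would require extended precision in practice. They can be replaced by Taylor coefficients from automatic differentiation along the same curves, and the convergence proofs are then unchanged. We do not know whether $O(m^2)$ evaluations per iteration is optimal.
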